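\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dMC}{\mathsf{dMC}}
\newcommand{\lMC}{\underline{\mathsf{dMC}}}
\newcommand{\hMC}{\mathsf{hMC}}
\newcommand{\Val}{\mathsf{Val}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

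\title{Approaching Perfect Multicalibration\\ Without Intersecting the Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance to multicalibration is the amount by which a predictor must be changed to become perfectly calibrated on each of $k$ overlapping groups. Small bias does not control it: the bias on every group can be exponentially small in $k$ while the distance is $1/2$. The known way to control or audit the distance is to pass to the intersections of the groups \cite{DDHLS26}, which can be exponentially many. We show that this cost is unnecessary, provided the perfectly multicalibrated predictor we compare to may randomize.
\begin{itemize}
\item We show that $\widetilde\Theta(k/\eps^3)$ samples are necessary and sufficient to learn a predictor within distance $\eps$ of perfect multicalibration, whenever $k\ge 2\log_2(1/\eps)$.
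\item We give a polynomial-time audit for the \emph{lower} distance, with sample complexity linear in $k$. Up to an error $\eps$, it never underestimates, and it overestimates only if deleting an $\eps$ fraction of the population would raise the distance. Without this exception, exponentially many samples are needed. The audit also yields a polynomial-time learner.
\item We show that the minimax lower distance over $T$ rounds of adversarial forecasting is $\widetilde\Theta(\min\{T,\,k^2+\sqrt{kT}\})$. Intersecting the groups gives $O(\sqrt{2^kT})$.
\end{itemize}
\end{abstract}

\section{Introduction}

A predictor $p:\X\to[0,1]$ for a binary label $y$ is calibrated if the label has mean $v$ among the points that receive the prediction $v$. It is \emph{multicalibrated} \cite{HKRR18} if the same is true inside each of $k$ given groups. The groups may overlap, and much of the appeal of the notion is that its approximate versions can be reached without handling each of the $2^k$ membership patterns separately.

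Since finite data cannot deliver perfect multicalibration, we must decide what it means to be close. For a single group, \cite{BGHN23} proposed the $\ell_1$ distance to the nearest perfectly calibrated predictor. A bound on this distance transfers every Lipschitz consequence of the exact property. With several groups, such consequences go beyond what small bias provides. For example, a perfectly multicalibrated predictor has squared loss no larger than that of any linear combination of the group indicators. A predictor at distance $\eps$ inherits this up to $2\eps$, whereas the guarantee from small bias degrades with the size of the coefficients.

Derhake, Devic, Hansen, Liu and Sharan \cite{DDHLS26} began the study of the distance to multicalibration. They found that it cannot be audited, and their remedy amounts to asking for calibration on all intersections of the groups. This brings back the exponential cost that multicalibration was designed to avoid, and it leaves the following questions.
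\begin{itemize}
\item Can we get close to perfect multicalibration with $\mathrm{poly}(k)$ samples, or in $\mathrm{poly}(k)$ rounds of online forecasting?
\item Can we certify that we are close with $\mathrm{poly}(k)$ samples?
\end{itemize}
We answer both positively for randomized comparators, with rates for learning and forecasting that are optimal up to logarithmic factors.

\subsection{Preliminaries}

The domain $\X$ is finite and all random variables take finitely many values. None of our bounds depends on these cardinalities. The groups are $c_1,\dots,c_k:\X\to\{0,1\}$, where $c_1\equiv1$, and $g(x)=(c_1(x),\dots,c_k(x))$ is the \emph{pattern} of $x$. Given a distribution of $(x,y)\in\X\times\{0,1\}$, we write $g=g(x)$ and $p^*(x)=\E[y\mid x]$. A \emph{predictor} is a random variable $p\in[0,1]$ that is independent of $y$ given $x$. It is \emph{deterministic} if it is a function of $x$. We write $\clip$ for the projection onto $[-1,1]$, and $\lesssim$ hides absolute constants.

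\begin{definition}[Perfect Multicalibration]
A random variable $q\in[0,1]$, jointly distributed with $(x,y)$, is \emph{perfectly multicalibrated} if $\E\bigl[g\,(y-v)\ind{q=v}\bigr]=0$ in $\R^k$ for every $v$.
\end{definition}

\begin{definition}[Distances to Multicalibration]
Let $p$ be a predictor and let $\mu$ be the law of $(g,p,y)$.
\begin{itemize}
\item The \emph{distance} $\dMC(p)$ is the infimum of $\E|p-q|$ over perfectly multicalibrated $q$ such that $(p,q)$ is independent of $y$ given $x$.
\item The \emph{lower distance} $\lMC(\mu)$ is the same infimum without the independence requirement.
\end{itemize}
\end{definition}

The lower distance depends only on $\mu$. It is the earth mover's distance from $\mu$ to the perfectly multicalibrated laws when only the prediction may move, and for $k=1$ it is the lower distance of \cite{BGHN23}. We have $\lMC(\mu)\le\dMC(p)$, with equality if $y$ is a function of $x$.

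\begin{remark}\label{rem:det}
The comparator $q$ has to be allowed to randomize. Take the uniform distribution on $\{0,1\}^{k-1}$, with the coordinates as groups, and let the values of $p^*$ be linearly independent over $\mathbb Q$. Any level set with two or more points is split by some coordinate, and $p^*$ cannot have the same average on a set and on a proper nonempty subset. So the only deterministic perfectly multicalibrated predictor is $p^*$. Such functions $p^*$ are dense, so approximating them takes $2^{\Omega(k)}$ samples.
\end{remark}

\subsection{Prior Work}

\subsubsection{Distance to Calibration and Multicalibration}

For one group, the lower distance can be estimated efficiently \cite{BGHN23}, and the empirical distance gives a one-sided estimate of the true distance \cite{Qia26}. Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT26} characterize the lower distance as an earth mover's distance. Their proof repairs a level set by sending its surplus mass to the prediction equal to its label. We use versions of this move in Theorem~\ref{thm:repair} and Lemma~\ref{lem:grid}.

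In online forecasting with one group, the cumulative distance can be kept to $O(\sqrt T)$ \cite{QZ24,ACRS25}. We will use the recent matching lower bound.

\begin{theorem}[\cite{JG26}]\label{thm:jg}
For $k=1$ and every randomized forecaster, some adversary forces expected cumulative lower distance $\Omega(\sqrt T)$ over $T$ rounds.
\end{theorem}

The closest work to ours is \cite{DDHLS26}, which uses deterministic comparators. It shows that the worst single-group distance does not reflect how much a predictor must change, and that the distance to multicalibration is not auditable. It then proposes a continuous variant of the distance and proves that this variant equals the distance to multicalibration on all intersections. Treating every pattern separately gives distance $\eps$ from $O(2^k/\eps^2)$ samples, and cumulative distance $O(\sqrt{2^kT})$ online. We know of no earlier bound that is subexponential in $k$, for either kind of comparator.

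\subsubsection{Approximate Multicalibration}

The usual multicalibration error is the bias $\max_i\sum_v|\E[c_i(x)(y-v)\ind{p=v}]|$. With polynomially many groups, its optimal online rate is $\widetilde\Theta(T^{2/3})$ \cite{CLNR26a} and its sample complexity is $\widetilde\Theta(\eps^{-3})$ \cite{CLNR26b}, even for deterministic predictors \cite{NR26}. These bounds depend on $k$ only logarithmically. As Example~\ref{ex:gt} shows, however, a bound on the bias need not limit the distance until the bias is exponentially small.

\subsection{Our Results}

\begin{itemize}
\item We bound the distance by the multicalibration error with respect to halfspaces over the patterns, with constant $1$. This determines the sample complexity of learning up to a factor $\log(1/\eps)$.
\item We audit the lower distance, and learn predictors for which it is small, in polynomial time and with a number of samples linear in $k$.
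\item We determine the minimax online lower distance up to logarithmic factors, jointly in $k$ and $T$.
\end{itemize}

The algorithms with near-optimal rates, in the first and third items, are not computationally efficient. We do not know whether they can be made so.

\section{Technical Overview}

We now state the results formally and explain the main ideas. The following example shows the obstacle that all of them must overcome.

\begin{example}\label{ex:gt}
Let $a$ be uniform on $\{0,\dots,2^m-2\}$ and let $y$ be an independent fair bit. Set $x=(a+1,a)$ if $y=1$ and $x=(a,a+1)$ if $y=0$. The groups are $c_1$ and the $2m$ binary digits of $x$. The predictor $p\equiv1/2$ has bias at most $1/(4(2^m-1))$ on every group. However, $x_1-x_2=2y-1$ is a linear function of $g$. Any perfectly multicalibrated $q$ therefore has $\E|y-q|=\E[(2y-1)(y-q)]=0$, and both distances equal $1/2$.

If instead $a$ is uniform modulo $2^m$ and addition wraps around, then $p$ is perfectly multicalibrated. The two distributions are within $2^{-m}$ in total variation. Hence estimating either distance to within $1/5$ requires $2^{\Omega(k)}$ samples.
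\end{example}

\subsection{Learning From Halfspace Tests}

The obstruction in the example is a linear function with huge coefficients. We show that it is enough to control the \emph{signs} of linear functions. Let $\cH$ be the class of halfspaces $g\mapsto\sign\ip hg\in\{\pm1\}$. It has VC dimension at most $k$, and it includes nonzero thresholds because $c_1\equiv 1$. Define
\[
\hMC(p)=\sum_v\max_{s\in\cH}\E\bigl[s(g)(y-v)\ind{p=v}\bigr].
\]
This is the swap multicalibration error \cite{GKR23} with respect to $\cH$.

\begin{theorem}\label{thm:repair}
Every predictor satisfies $\dMC(p)\le\hMC(p)$.
\end{theorem}

The reason is that any point can be removed from its level set and given the prediction $p^*(x)$, where it disturbs no constraint. In the dual program, this option caps the gain from a large value of $\ip hg$. The bound leads to a nearly optimal learner.

\begin{theorem}\label{thm:learn}
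Let $0<\eps\le1/64$. For any $k$ groups, there is a learner that uses $O(k\log(1/\eps)/\eps^3)$ samples and outputs a predictor with $\E[\dMC(p)]\le\eps$ on every distribution. If $k\ge2\log_2(1/\eps)$, there are $k$ groups for which every such learner needs $\Omega(k/\eps^3)$ samples.
\end{theorem}

\subsection{Auditing the Lower Distance}

In the wrap-around version of Example~\ref{ex:gt}, the predictor is multicalibrated only because of points that an auditor will almost never see. We show that this is the only barrier to estimating the lower distance. Define
\[
\lMC^{\eps}(\mu)=\max\bigl\{\lMC(\mu\mid A)\;:\;\mu(A)\ge1-\eps\bigr\},
\]
where $\mu\mid A$ is $\mu$ conditioned on the event $A$.

\begin{theorem}\label{thm:audit}
Let $\eps,\delta\in(0,1/2)$. From $k\cdot\mathrm{poly}(1/\eps,\log(1/\delta))$ samples of $\mu$, one can compute in polynomial time a number $\hat d$ such that, with probability at least $1-\delta$,
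\[
\lMC(\mu)-\eps\;\le\;\hat d\;\le\;\lMC^\eps(\mu)+\eps.
\]
\end{theorem}

A failed audit supplies a direction in which to improve the predictor, so the boosting method of \cite{HKRR18} applies.

\begin{corollary}\label{cor:boost}
With polynomial time and $k\cdot\mathrm{poly}(1/\eps,\log(1/\delta))$ samples, one can turn any deterministic predictor into a deterministic predictor that, with probability at least $1-\delta$, has lower distance at most $2\eps$ and squared loss at most $\eps^2$ above the original.
\end{corollary}

\subsection{Online Distance to Multicalibration}

In round $t$, an adversary who knows the past chooses a pattern $g_t$ and a label $y_t$. The forecaster sees $g_t$, predicts $p_t$, possibly at random, and then sees $y_t$. Its cumulative lower distance is $T\cdot\lMC(\hat\mu)$, where $\hat\mu$ is the empirical law of the $T$ triples $(g_t,p_t,y_t)$. Let $\Val(k,T)\le T$ be the minimax expectation of this quantity.

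\begin{theorem}\label{thm:online}
For all $k\ge3$ and $T\ge2$,
\[
\min\bigl\{T,\;k^2+\sqrt{kT}\bigr\}\;\lesssim\;\Val(k,T)\;\lesssim\;k^2\log k+\sqrt{kT}\,\log^{3/2}T.
\]
\end{theorem}

Applying Theorem~\ref{thm:repair} with a union bound over halfspaces gives only about $(kT)^{2/3}$. We need two further ideas.

The first concerns $T$. A dual solution assigns an unrelated vector to every prediction value, so there is no Lipschitz class over which to chain. But restricting a dual solution to a coarser grid increases its value in every round, and a primal rounding argument limits the total increase for an \emph{optimal} solution. The chaining increments are therefore nonnegative and have a small sum, which is enough.

The second concerns $k$. Dual vectors may need about $k^2$ bits, which would lead to $k\sqrt T$. A volume argument shows that the rounds where they can take large values cost only $\widetilde O(k^2)$ in total. On the other rounds, the integrality of the patterns lets us describe each vector online with $O(k\log T)$ bits.

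\section{Learning From Halfspace Tests}

This section proves Theorems~\ref{thm:repair} and~\ref{thm:learn}. We will repeatedly use the inequality
\begin{equation}\label{eq:clip}
\min\{|r|,\,ur\}\le\clip(u)\,r\qquad(u,r\in\R).
\end{equation}
It is trivial for $|u|\le1$. For $|u|>1$, the right side is $|r|$ if $ur\ge0$, and otherwise it is $-|r|\ge ur$.

\subsection{Proof of Theorem~\ref{thm:repair}}

Fix a value $v$ of $p$. Let $m(x)$ be the probability of drawing $x$ and predicting $v$, and let $r(x)=p^*(x)-v$. Consider the linear program
\[
\min_{w\in[0,1]^\X}\ \sum_x m(x)(1-w(x))|r(x)|
\quad\text{subject to}\quad\sum_x m(x)w(x)r(x)g(x)=0.
\]
It is feasible, since $w=0$ satisfies the constraint. Let $w_v$ be an optimal solution and $L_v$ its value. By duality and \eqref{eq:clip},
\[
L_v=\max_{h\in\R^k}\sum_x m(x)\min\bigl\{|r(x)|,\ip h{g(x)}r(x)\bigr\}
\le\sup_h\E\bigl[\clip(\ip hg)(y-v)\ind{p=v}\bigr].
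\]
Now $\clip(u)$ is the average of $\sign(u-\theta)$ over $\theta\in[-1,1]$, so $\sum_vL_v\le\hMC(p)$.

Given $x$ and $p=v$, let $q=v$ with probability $w_v(x)$, and let $q=p^*(x)$ otherwise. Then $(p,q)$ is independent of $y$ given $x$, and $\E|p-q|=\sum_vL_v$. The mass that stays at $v$ contributes zero to $\E[g(y-v)\ind{q=v}]$ by the constraint of the program. The mass that moves also contributes zero, since $\E[y-p^*(x)\mid x]=0$. Thus $q$ is perfectly multicalibrated. \qed

\subsection{The Upper Bound in Theorem~\ref{thm:learn}}

It suffices to achieve $\E[\hMC(p)]\lesssim\eps$. We use forecast hedging \cite{FH21} and an online-to-batch conversion, as in \cite{GJNPR22}.

First draw $n_0=O(k\log(1/\eps)/\eps^2)$ samples. Let $\cH'$ contain one halfspace for each labeling of these samples by $\cH$. By Sauer's lemma, $\log|\cH'|\lesssim k\log(1/\eps)$. By the $\eps$-net theorem \cite{BEHW89} applied to symmetric differences, with probability at least $1-\eps$ every $s\in\cH$ differs from its representative on mass at most $\eps^2$.

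Let $N=\lceil1/\eps\rceil$, and let $\cS$ be the set of tuples $s=(s_v)$ with one $s_v\in\cH'$ for each $v\in\{0,1/N,\dots,1\}$. Run exponential weights over $\cS$ on $n$ fresh samples. Before round $t$, let $\psi_v(g)$ be the mean of $s_v(g)$ under the current weights. For each pattern $g$, define a distribution $\pi_t(\cdot\mid g)$ on predictions as follows.
\begin{itemize}
\item If $\psi_0(g)\le0$, predict $0$. Otherwise, if $\psi_1(g)\ge0$, predict $1$.
\item In the remaining case, take adjacent grid points $v<v'$ with $\psi_v(g)>0\ge\psi_{v'}(g)$, and mix them so that the mean of $\psi$ is zero.
\end{itemize}
In all cases, $\sum_v\pi_t(v\mid g)\psi_v(g)(y-v)\le1/N$ for both labels $y$. Give $s$ the gain
\[
\gamma_t(s)=\sum_v\pi_t(v\mid g_t)\,s_v(g_t)(y_t-v)\in[-1,1].
\]
The regret bound for exponential weights gives $\max_s\sum_t\gamma_t(s)\le n/N+O(\sqrt{n\log|\cS|})$.

Output the uniform mixture $p$ of $\pi_1,\dots,\pi_n$. For fixed $s$, the population quantity $\E[s_p(g)(y-p)]$ is the average over $t$ of the conditional mean of $\gamma_t(s)$ given the earlier samples. By Azuma's inequality and a union bound, its maximum over $\cS$ has expectation at most $1/N+O(\sqrt{\log|\cS|/n})$. Passing from $\cH'$ to $\cH$ adds at most $2(N+1)\eps^2$, and failure of the net adds $O(\eps)$. Since $\log|\cS|\lesssim Nk\log(1/\eps)$, we may take $n=O(k\log(1/\eps)/\eps^3)$. \qed

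\subsection{The Sample Complexity Is Nearly Tight}

Our lower bounds use instances in which perfect multicalibration leaves no freedom.

\begin{lemma}\label{lem:rigid}
Suppose that for each $v\in[0,1]$ there is $h\in\R^k$ with $\ip h{g(x)}(p^*(x)-v)>0$ whenever $p^*(x)\ne v$. Then $\dMC(p)=\E|p-p^*(x)|$ for every predictor $p$.
\end{lemma}
\begin{proof}
A perfectly multicalibrated predictor $q$ satisfies $\E[\ip hg(p^*(x)-v)\ind{q=v}]=0$. The integrand is nonnegative, so $p^*(x)=v$ almost surely on the event $q=v$. Hence $q=p^*(x)$, which is indeed perfectly multicalibrated.
\end{proof}

We embed many independent isotonic regression problems. A single monotone family of this kind underlies the $\eps^{-3}$ bound of \cite{CLNR26b}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:learn}]
Let $M=2^m$ be the largest power of two strictly below $1/(16\eps)$, and let $B=k-1-m\ge k/2$. Let $x=(j,i)$ be uniform on $[B]\times\{0,\dots,M-1\}$. The groups are $c_1$, the $B$ rows, and the $m$ binary digits of $i$. For $\omega\in\{0,1\}^{B\times M}$, set
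\[
p^*_\omega(j,i)=\frac14+\frac{i}{2M}+\frac{\omega_{ji}}{4M}\in\Bigl[\frac14,\frac34\Bigr].
\]
This is strictly increasing in $i$. So for each $v$ there are thresholds $\theta_j$ such that $i-\theta_j$ has the sign of $p^*_\omega(j,i)-v$. The function $i-\theta_j$ is linear in the pattern, so Lemma~\ref{lem:rigid} applies.

Suppose the learner uses $n\le BM^3$ samples. Flipping one bit $\omega_{ji}$ changes the law of the sample by KL divergence at most $\frac{n}{BM}\cdot\frac{(1/4M)^2}{3/16}\le\frac13$, hence by total variation at most $1/2$. The two candidate values of $p^*(j,i)$ differ by $1/(4M)$. For uniform $\omega$, the expected error at every point is therefore at least $\frac12\cdot\frac1{4M}\cdot\frac12>\eps$. Thus more than $BM^3\gtrsim k/\eps^3$ samples are needed.
\end{proof}

\section{Auditing the Lower Distance}

Here we prove Theorem~\ref{thm:audit} and Corollary~\ref{cor:boost}. We first write the lower distance as a small linear program, which the next section also uses.

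\subsection{Rounding and Duality}

Let $V_N=\{1/N,\dots,(N-1)/N\}$. Define $d_N(\mu)$ like $\lMC(\mu)$, but require that almost surely $q\in V_N$ or $q=y$. Rounding $q$ to the nearest grid point would destroy the equality constraints. We round so that each constraint is multiplied by a constant instead.

\begin{lemma}\label{lem:grid}
For every $N\ge1$, we have $\lMC(\mu)\le d_N(\mu)\le\lMC(\mu)+3/N$.
\end{lemma}
\begin{proof}
Only the second inequality needs proof, and we may assume $\eta=1/N\le1/2$. Let $q$ be perfectly multicalibrated. Since $c_1\equiv1$, we have $q=y$ whenever $q\in\{0,1\}$, and we leave this mass in place.

For $v\in(0,1)$, the interval $[(1-\eta)v,(1-\eta)v+\eta]$ contains $v$ and some $v'\in V_N$. For both labels,
\[
0\le|y-v'|-(1-\eta)|y-v|\le\eta.
\]
Given $q=v$ and $y$, let $q'=v'$ with probability $w=(1-\eta)|y-v|/|y-v'|$, and let $q'=y$ otherwise. Since $w(y-v')=(1-\eta)(y-v)$, the mass sent from $v$ to $v'$ contributes $(1-\eta)\E[g(y-v)\ind{q=v}]=0$ to the constraint at $v'$. The mass sent to $y$ contributes nothing. So $q'$ is perfectly multicalibrated. Its expected displacement is at most
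\[
|v-v'|+(1-w)|y-v|\le\eta+\frac{|y-v|}{|y-v'|}\,\eta\le3\eta.\qedhere
\]
\end{proof}

For $h=(h_v)_{v\in V_N}$ with $h_v\in\R^k$, define
\[
F^N_h(g,p,y)=\min\Bigl\{|y-p|,\ \min_{v\in V_N}\bigl(|p-v|+\ip{h_v}g(y-v)\bigr)\Bigr\}.
\]
In particular $F^N_h\le1$, and $F^1_h=|y-p|$.

\begin{lemma}\label{lem:dual}
We have $d_N(\mu)=\max_h\E_\mu F^N_h$. Moreover, if $p\in V_N\cup\{0,1\}$, then
\begin{equation}\label{eq:witness}
\max\bigl\{F^N_h(g,p,y),-|y-p|\bigr\}\le\psi_h(g,p)(y-p),
\end{equation}
where $\psi_h(g,p)=\clip\ip{h_p}g$ for $p\in V_N$, $\psi_h(g,0)=1$ and $\psi_h(g,1)=-1$.
\end{lemma}
\begin{proof}
The quantity $d_N(\mu)$ is the value of a linear program in the conditional law of $q$ given $(g,p,y)$. It is feasible because $q=y$ is allowed. Introduce a multiplier $h_v$ for the constraint at $v\in V_N$. Minimizing the Lagrangian separately for each triple gives $\E_\mu F^N_h$, so the first claim is strong duality. For $p\in\{0,1\}$, the right side of \eqref{eq:witness} is $|y-p|$. For $p\in V_N$, take $v=p$ in the minimum and apply \eqref{eq:clip}.
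\end{proof}

\subsection{Proof of Theorem~\ref{thm:audit}}

Fix an integer $N\ge6/\eps$. Draw $L=\lceil\ln(2/\delta)/\eps\rceil$ independent batches of $n$ samples, and solve the linear program for $d_N$ on each. Return the largest value $\hat d$. Let $\hat\mu$ be the empirical law of the batch that attains it, let $h$ be its optimal dual solution, and write $F=F_h^N$.

\paragraph{The lower bound.} Substituting the optimal dual solution for $\mu$ shows that the value of each batch has expectation at least $d_N(\mu)\ge\lMC(\mu)$. The value lies in $[0,1]$, so it is at least $\lMC(\mu)-\eps$ with probability at least $\eps$. All $L$ batches fail to reach this level with probability at most $\delta/2$.

\paragraph{The upper bound.} Each set $\{F^N_{h'}>u\}$ is an intersection of $N$ sets, each taken from a class of VC dimension at most $k+2$. As $h'$ and $u$ vary, these sets form a class of VC dimension $O(kN\log N)$ \cite{BEHW89}. Take $\gamma=\eps^2/6$ and $n=O((kN\log N+\log(L/\delta))/\gamma^2)$. With probability at least $1-\delta/2$, every batch estimates the probability of every such set to within $\gamma$.

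Assume this event and let $M=2/\eps$. Integrating over $u\in[-M,1]$ gives
\begin{equation}\label{eq:trunc}
\E_\mu\max\{F,-M\}\ge\E_{\hat\mu}\max\{F,-M\}-(M+1)\gamma\ge\hat d-\eps/2.
\end{equation}
Let $A=\{F>-M\}$. Under $\hat\mu$, the variable $1-F$ is nonnegative with mean at most $1$. Markov's inequality gives $\hat\mu(A)\ge1-\eps/2$, so $\mu(A)\ge1-\eps$. By Lemmas~\ref{lem:dual} and~\ref{lem:grid},
\[
\E_\mu\max\{F,-M\}\le\E_\mu[F\mathbf 1_A]\le d_N(\mu\mid A)\le\lMC^\eps(\mu)+\eps/2.
\]
Together with \eqref{eq:trunc} and the choice $N=\lceil6/\eps\rceil$, this proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
Let $N=\lceil8/\eps^2\rceil$. Rounding a predictor to the nearest multiple of $1/N$ raises its squared loss by at most $\eps^2/8$. Round the initial predictor, and audit it with this $N$. If $\hat d\le\eps$, stop, since the lower distance is at most $2\eps$.

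Otherwise, \eqref{eq:witness} and \eqref{eq:trunc} give $\E[\psi_h(g,p)(y-p)]\ge\eps/2$. Replace $p$ by $p+(\eps/2)\psi_h(g,p)$, project onto $[0,1]$, and round. The squared loss falls by at least $\eps^2/2-\eps^2/4-\eps^2/8=\eps^2/8$. Repeat with fresh samples. There are at most $N$ updates, so it suffices to run each audit with failure probability $\delta/(N+1)$.
\end{proof}

\section{Online Distance to Multicalibration}

This section proves Theorem~\ref{thm:online}. For the upper bound we may assume $k\le T$. Set $R=T^2$ and $\Lambda=4kR$.

\subsection{Describing a Linear Function Online}

An \emph{online rule} reads patterns one at a time and outputs a real number after each. The next lemma constructs a small sequential cover in the sense of \cite{RST15}. Its determinant argument is related to the bound on online leverage scores of integer matrices in \cite{WY22}.

\begin{lemma}\label{lem:cover}
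There is a set $\cA$ of online rules with $\ln|\cA|\le H:=2k\ln(2\Lambda T^3+1)$ and the following property. For every sequence of at most $T$ patterns $g_t$ and every $f\in\R^k$ with $|\ip f{g_t}|\le\Lambda$ for all $t$, some rule in $\cA$ outputs each $\ip f{g_t}$ to within $1/T$.
\end{lemma}
\begin{proof}
Maintain a list of stored patterns. Store an arriving pattern unless it is a linear combination of the stored ones with a coefficient vector $\alpha$ satisfying $\|\alpha\|_2\le T$. We claim that at most $2k$ patterns are stored.

Let $u_1,\dots,u_m$ be the stored patterns. Let $U_i$ be the span of the first $i$ of them, and let $r_i=\dim U_i$ and $r=r_m$. A basis of the lattice $U_i\cap\Z^k$ extends to a basis of $U_{i+1}\cap\Z^k$, because the quotient is torsion-free. So we can choose a basis of $U_m\cap\Z^k$ whose first $r_i$ vectors span $U_i$ for every $i$. Let $\tilde u_i\in\Z^r$ be the coordinates of $u_i$ in this basis. Let $D_i$ be the determinant of the leading $r_i\times r_i$ block of $\sum_{s\le i}\tilde u_s\tilde u_s^\top$, with $D_0=1$.

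If $r_i>r_{i-1}$, then $D_i$ equals $D_{i-1}$ times the square of coordinate $r_i$ of $\tilde u_i$. This coordinate is a nonzero integer, so $D_i\ge D_{i-1}$. If $r_i=r_{i-1}$, the matrix determinant lemma gives $D_i=(1+\|\alpha\|_2^2)D_{i-1}\ge T^2D_{i-1}$, where $\alpha$ is the shortest coefficient vector representing $u_i$. Hence $D_m\ge T^{2(m-r)}$.

On the other hand, the product of the nonzero eigenvalues of $\sum_iu_iu_i^\top$ is $D_m$ times the Gram determinant of the basis, which is a positive integer. Each eigenvalue is at most $kT\le T^2$. Hence $D_m\le T^{2r}$, and $m\le2r\le2k$ as claimed.

A rule is specified by $2k$ multiples of $T^{-3}$ in $[-\Lambda,\Lambda]$. On the $i$th stored pattern it outputs the $i$th number. On any other pattern it combines the numbers of the stored patterns using the shortest $\alpha$. If the numbers approximate $\ip f{u_i}$ to within $T^{-3}$, every error is at most $T\sqrt{2k}\,T^{-3}\le1/T$.
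\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:online}}

Note that $H=\Theta(k\log T)$. If $T<16H$, then $\Val(k,T)\le T\le4\sqrt{HT}$ and we are done. Otherwise, let $N=2^J\ge2$ be the largest power of two that is at most $\frac12\sqrt{T/H}$.

Restrict the forecasts to $V_N\cup\{0,1\}$, so that the game is finite. As in \cite{Har22}, the minimax theorem lets us fix a randomized adversary known to the forecaster. Write $\E_t$ for expectation given the earlier rounds and $g_t$, and let $e_t=\E_t\,y_t$. The forecaster predicts the grid point $p_t$ nearest to $e_t$.

After the game, let $h$ be an optimal dual solution for $d_N(\hat\mu)$. For $0\le j\le J$, restrict $h$ to $V_{2^j}$ and write $F^j_t=F^{2^j}_h(g_t,p_t,y_t)$. The grids are nested, so $F^0_t\ge F^1_t\ge\dots\ge F^J_t$. Lemmas~\ref{lem:grid} and~\ref{lem:dual} give
\begin{equation}\label{eq:sandwich}
T\cdot\lMC(\hat\mu)\le\sum_tF^J_t\le\sum_tF^j_t\le T\cdot\lMC(\hat\mu)+3T/2^j.
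\end{equation}
It therefore suffices to bound $\E\sum_tF^J_t$.

\paragraph{Locating the dual solution.} Let $\sigma_t=2y_t-1$ and
\[
K_t=\bigl\{f\in\R^k:\ \|f\|_\infty\le k!\,R,\ \ \sigma_s\ip f{g_s}\ge-R\text{ for all }s\le t\bigr\}.
\]
We claim that $h$ can be chosen with every $h_v\in K_T$. The numbers $F^J_t$ are at most $1$ and have a nonnegative sum, so each is at least $1-T$. Thus $\ip{h_v}{g_t}(y_t-v)\ge-T$. Since $|y_t-v|\ge1/N$, the numbers $b_t=\min\{\sigma_t\ip{h_v}{g_t},1\}$ lie in $[-R,1]$.

Replacing $h_v$ by any point of the nonempty polyhedron $\{f:\sigma_t\ip f{g_t}\ge b_t\text{ for all }t\}$ decreases no $F^J_t$, because $|p_t-v|+|y_t-v|\ge|y_t-p_t|$. A minimal face of this polyhedron is the solution set of a subsystem of equalities. The coefficients lie in $\{0,\pm1\}$, so by Cramer's rule the face contains a point with $\|f\|_\infty\le k!\,R$. This proves the claim, and we use this choice of $h$ from now on.

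\paragraph{Wide rounds.} Call round $t$ \emph{wide} if $|\ip f{g_t}|>\Lambda$ for some $f\in K_{t-1}$, and \emph{narrow} otherwise. This is determined before $y_t$ is revealed.

If a linear functional has a range of length $w$ on a convex body in $\R^k$, then its density under the uniform measure is at most $k/w$. This follows by comparing the body with the two cones over its largest section. Since $0\in K_{t-1}$, in a wide round the slab $|\ip f{g_t}|\le R$ holds at most a fraction $2kR/\Lambda=1/2$ of $K_{t-1}$. So at least one of the two labels gives $\mathrm{vol}(K_t)\le\frac34\mathrm{vol}(K_{t-1})$. That label occurs with conditional probability at least $\min\{e_t,1-e_t\}$.

Every $K_t$ contains $[-R/k,R/k]^k$, so there are at most $k\log_{4/3}(k\cdot k!)\lesssim k^2\log k$ such drops in volume. As $\E_t|y_t-p_t|\le2\min\{e_t,1-e_t\}+1/N$, we obtain
\begin{equation}\label{eq:wide}
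\E\sum_{t\text{ wide}}F^J_t\le\E\sum_{t\text{ wide}}|y_t-p_t|\lesssim k^2\log k+T/N.
\end{equation}

\paragraph{Narrow rounds.} Run the rules of Lemma~\ref{lem:cover} on the patterns of the narrow rounds. For a tuple $a=(a^v)_{v\in V_N}$ of rules, let $a^v_t$ be the output of $a^v$ in round $t$. On narrow rounds, define
\[
G^j_t(a)=\max\Bigl\{-|y_t-p_t|,\ \min\Bigl\{|y_t-p_t|,\ \min_{v\in V_{2^j}}\bigl(|p_t-v|+a^v_t(y_t-v)\bigr)\Bigr\}\Bigr\},
\]
and on wide rounds let $G^j_t(a)=0$. Put $X^j_t(a)=G^{j-1}_t(a)-G^j_t(a)\in[0,2]$, and set
\[
S_j(a)=\sum_tX^j_t(a),\qquad\bar S_j(a)=\sum_t\E_tX^j_t(a).
\]
The conditional expectations are taken with $a$ fixed.

By the argument for \eqref{eq:witness}, $G^J_t(a)\le\psi\cdot(y_t-p_t)$ for some $\psi\in[-1,1]$ that does not depend on $y_t$. Hence $\E_tG^J_t(a)\le1/N$. Also, $G^0_t$ does not depend on $a$. Telescoping over $j$ gives, for every $a$,
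\begin{equation}\label{eq:chain}
\sum_tG^J_t(a)\le\frac TN+\sum_t\bigl(G^0_t-\E_tG^0_t\bigr)+\sum_{j=1}^J\bigl(\bar S_j(a)-S_j(a)\bigr).
\end{equation}

Since $h_v\in K_T\subseteq K_{t-1}$, we have $|\ip{h_v}{g_t}|\le\Lambda$ in every narrow round. So some tuple $a^*$, depending on the whole play, approximates all these values to within $1/T$. In narrow rounds, $G^j_t(a^*)$ is then within $1/T$ of $\max\{F^j_t,-|y_t-p_t|\}$. This has two consequences. First,
\begin{equation}\label{eq:narrow}
\sum_{t\text{ narrow}}F^J_t\le\sum_tG^J_t(a^*)+1.
\end{equation}
Second, $X^j_t(a^*)\le F^{j-1}_t-F^j_t+2/T$ in every round. By \eqref{eq:sandwich},
\begin{equation}\label{eq:local}
S_j(a^*)\le6T/2^j+2\le8T/2^j.
\end{equation}

\paragraph{Bounding each level.} Fix $j$ and let $\lambda=2^j\sqrt{H/T}\le1/2$. For $X\in[0,2]$ we have $e^{-\lambda X}\le1-\lambda(1-\lambda)X$. Let $Z(a)=(1-\lambda)\bar S_j(a)-S_j(a)$. For fixed $a$, applying this inequality round by round gives $\E e^{\lambda Z(a)}\le1$. The variable $Z(a)$ depends on fewer than $2^j$ of the rules in $a$, so $\E\max_aZ(a)\le2^jH/\lambda$. Together with \eqref{eq:local}, this yields
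\[
\E\bigl[\bar S_j(a^*)-S_j(a^*)\bigr]
=\frac{\E[Z(a^*)+\lambda S_j(a^*)]}{1-\lambda}
\le2\Bigl(\frac{2^jH}{\lambda}+\frac{8\lambda T}{2^j}\Bigr)=18\sqrt{HT}.
\]

Now take expectations in \eqref{eq:chain} at $a=a^*$. The sum involving $G^0$ has mean zero, and $T/N\le4\sqrt{HT}$. Combining with \eqref{eq:sandwich}, \eqref{eq:wide} and \eqref{eq:narrow},
\[
\E\bigl[T\cdot\lMC(\hat\mu)\bigr]\lesssim k^2\log k+J\sqrt{HT}\lesssim k^2\log k+\sqrt{kT}\log^{3/2}T,
\]
which is the claimed bound. \qed

\subsection{Both Terms Are Necessary}

\paragraph{The term $k^2$.} We use binary search, in the spirit of the mistake bounds for threshold functions in \cite{MT94}. Let $m=\lfloor(k-1)/2\rfloor$. The points are pairs $(j,i)\in[m]\times\{0,\dots,2^m-1\}$, and the groups are $c_1$, the $m$ rows, and the $m$ binary digits of $i$. The adversary draws independent uniform thresholds $\theta_j\in\{\frac12,\frac32,\dots,2^m-\frac12\}$ and labels $(j,i)$ by $\ind{i>\theta_j}$.

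For each row in turn, it presents the $m$ queries of a binary search for $\theta_j$. After $m^2$ rounds, it repeats its last point. In each of the first $\min\{T,m^2\}$ rounds, the label is a fair coin given everything the forecaster has seen. The labels are a function of the points, and the linear function $i-\theta_j$ has sign $2y-1$. By Lemma~\ref{lem:rigid}, $T\cdot\lMC(\hat\mu)=\sum_t|p_t-y_t|$. Its expectation is at least $\frac12\min\{T,m^2\}\gtrsim\min\{T,k^2\}$.

\paragraph{The term $\sqrt{kT}$.} By the previous bound, we may assume $T\ge k^2$. Split the rounds into $k-1$ consecutive blocks of length at least $\lfloor T/(k-1)\rfloor$, and give each block its own group. A perfectly multicalibrated $q$ is perfectly calibrated on each block. So the cumulative lower distance is at least the sum of the single-group lower distances of the blocks. Conditioned on the past, the forecaster acts within a block as a single-group forecaster. Applying Theorem~\ref{thm:jg} in each block gives expected distance $\Omega(k\sqrt{T/k})=\Omega(\sqrt{kT})$. This completes the proof of Theorem~\ref{thm:online}. \qed

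\begin{thebibliography}{DDHLS26}
\small
\bibitem[ACRS25]{ACRS25} E.~R. Arunachaleswaran, N.~Collina, A.~Roth, and M.~Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. \emph{SODA}, 2025.
\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 1989.
\bibitem[BGHN23]{BGHN23} J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. A unifying theory of distance from calibration. \emph{STOC}, 2023.
\bibitem[CLNR26a]{CLNR26a} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
\bibitem[CLNR26b]{CLNR26b} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
\bibitem[DDHLS26]{DDHLS26} N.~Derhake, S.~Devic, D.~Hansen, K.~Liu, and V.~Sharan. Auditability and the landscape of distance to multicalibration. \emph{ITCS}, 2026.
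\bibitem[FH21]{FH21} D.~Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 2021.
\bibitem[GJNPR22]{GJNPR22} V.~Gupta, C.~Jung, G.~Noarov, M.~Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. \emph{ITCS}, 2022.
\bibitem[GKR23]{GKR23} P.~Gopalan, M.~Kim, and O.~Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. \emph{NeurIPS}, 2023.
\bibitem[GSTT26]{GSTT26} P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala. The importance of being smoothly calibrated. \emph{FORC}, 2026. arXiv:2603.16015.
\bibitem[Har22]{Har22} S.~Hart. Calibrated forecasts: The minimax proof. arXiv preprint, 2022.
\bibitem[HKRR18]{HKRR18} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem[JG26]{JG26} K.~Ji and Q.~Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.
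\bibitem[MT94]{MT94} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, MIT Press, 1994.
\bibitem[NR26]{NR26} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
\bibitem[Qia26]{Qia26} M.~Qiao. Computational and statistical hardness of calibration distance. arXiv:2603.18391, 2026.
\bibitem[QZ24]{QZ24} M.~Qiao and L.~Zheng. On the distance from calibration in sequential prediction. \emph{COLT}, 2024.
\bibitem[RST15]{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 2015.
\bibitem[WY22]{WY22} D.~Woodruff and T.~Yasuda. High-dimensional geometric streaming in polynomial space. \emph{FOCS}, 2022.
\end{thebibliography}

\end{document}
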